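\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\stmt}[1]{\bigskip\noindent\textbf{#1}\\}
\newcommand{\pf}{\par\noindent\textit{Proof.} }
\newcommand{\fin}{\hfill$\square$\par\medskip}
\title{\textbf{The number of orders needed to liquidate under square root execution risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the liquidation model with square root execution risk of Fatone and Mariani (arXiv:2011.02979) when the investor, who can only sell, places at most $N$ orders and learns the position only between orders. We determine the minimal expected cost as the terminal penalty $\Lambda$ tends to infinity, the other parameters being fixed. For fixed $N$ it grows as a power of $\Lambda$ with exponent $1/(2(3/2)^N-1)$. A transition occurs at $N=\log_{3/2}\ln\Lambda$. Beyond it, while $N=o(\ln\Lambda)$, we find the exact asymptotic cost, attained by a schedule with the profile of a free fall. The cost stays bounded if and only if $N$ is at least of order $\ln\Lambda$. Under a condition on the price drift that keeps the feedback rate of Fatone and Mariani nonnegative, their value is recovered if and only if $N/\ln\Lambda\to\infty$, and with $\nu\ln\Lambda$ orders the limiting loss is $e^{-\nu/16+o(\nu)}$ for large $\nu$.

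\vskip0.3cm
\noindent{\bf Keywords:} liquidation problem, execution risk, multistage sampling, overshoot, lower bounds\\
{\bf AMS Subject Classifications:} 93E20, 60H10, 62L05\\
{\bf JEL Codes:} C61, G11
\end{abstract}

\section{Introduction}
In a liquidation problem an investor has to dispose of a position by a given date and pays for the speed at which this is done. In Almgren and Chriss (2000) and Almgren (2003) orders are filled exactly, and the whole schedule can be fixed at the initial time. Cheng et al. (2017) let the position be a diffusion process, whose noise is constant or linear in the trading rate, in order to describe uncertain fills. Bulthuis et al. (2017) add limit orders, and penalties on the direction and the speed of trading. Fatone and Mariani (2020; see also Mariani and Fatone, 2022) take the variance of the noise proportional to the scheduled rate and to the time left. They charge a quadratic penalty on the final position and obtain a feedback in closed form which, in the limit of an infinite penalty, completes the sale with probability one at finite cost. In these models of execution risk the investor watches the position and revises the order at every instant.

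Control of a Brownian motion by finitely many observations has been studied in sequential analysis. The work closest to ours is Bartroff (2006), where a Brownian motion with known drift is sampled in stages until it crosses a distant level. There the cost is linear in the overshoot and in the number of stages, there is no deadline and no cost of speed, and efficient rules use a bounded expected number of stages. Bartroff shows that they must end the early stages many standard deviations short of the level, and Proposition 3.1 below adapts this idea. Steps of the order of a squared distance divided by a logarithm are used by Calvin et al. (2017) to approximate the minimum of a Brownian path. Doubly logarithmic numbers of stages are familiar from batched bandit problems (Perchet et al., 2016). We are not aware of earlier bounds on the number of revisions needed in a diffusion model of execution risk.

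Here we determine how far the solution of Fatone and Mariani can be freed from continuous feedback. The investor places at most $N$ orders. The duration and the schedule of an order may depend on everything known when it is placed, but cannot be changed afterwards. The square root in the model requires a nonnegative rate, so that shares sold in excess cannot be bought back. Let $J_N(\Lambda)$ be the minimal expected cost with terminal penalty $\Lambda$, and put $L=\ln\Lambda$ and $n=\log_{3/2}L$. As $\Lambda\to\infty$, with the other parameters fixed, we prove the following.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
number of orders & minimal cost $J_N(\Lambda)$\\ \hline
$N-n\to-\infty$ & $L\,\Lambda^{(1+o(1))/(2(3/2)^N-1)}$\\
$N-n$ bounded & of exact order $L$\\
$N-n\to+\infty$, $N/L\to0$ & $(1+o(1))\,\frac{\pi^2}{2}\kappa\phi_0^2Y\,L/(N-n)$\\
$\liminf N/L>0$ & bounded
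\end{tabular}
\end{center}
Here $Y$ is the initial position, $\kappa$ the temporary impact coefficient and $\phi_0$ the size of execution risk. Under condition (\ref{range}) on the price drift, which keeps the feedback of Fatone and Mariani nonnegative, we also prove that their value is reached if and only if $N/L\to\infty$. Under the same condition, when $N/L\to\nu$ the lower and upper limits of the loss are both $e^{-\nu/16+o(\nu)}$ as $\nu\to\infty$.

The mechanism is simple. Overselling must have probability about $1/\Lambda$ or less, so one order can add at most about $1/(2L)$ to the quadratic variation of the logarithm of the position. A limit on the number of orders thus becomes a budget for this quadratic variation. To respect it the investor must trade late, when execution risk is small, and therefore fast.

Section 2 describes the model and the strategies made of $N$ orders. Section 3 contains the lower bounds and the matching constructions. Section 4 examines three special cases, and Section 5 concludes.

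\section{The model}
Let $W$ be a standard Wiener process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Let $Y,T,\kappa,\phi_0>0$ and write $\tau=T-t$. We denote by $\mathcal A$ the set of progressively measurable processes $v\ge0$ with $\E\int_0^Tv^2dt<\infty$. No regularity in time is required. The position generated by the scheduled trading rate $v\in\mathcal A$ is the square integrable supermartingale
\begin{equation}\label{state}
dy(t)=-v(t)\,dt+\phi_0\sqrt{\tau v(t)}\,dW(t),\qquad y(0)=Y.
\end{equation}
We take as criterion the functional (3.3) maximized by Fatone and Mariani (2020), namely
\[
\E\Big[-\lambda y^2(T)+\frac\gamma2\big(y^2(T)-Y^2\big)+\int_0^T(\mu y+B\tau v-\kappa v^2)\,dt\Big].
\]
Here $\lambda$ is the terminal penalty, $\gamma$ the permanent impact coefficient, $\mu$ the price drift, and the constant $B$ collects the effect of execution risk on the price. Since $\E\int_0^Ty\,dt=YT-\E\int_0^T\tau v\,dt$, this functional equals $\mu YT-\gamma Y^2/2-\mathcal C(v)$, where
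\begin{equation}\label{cost}
\mathcal C(v)=\E\Big[\int_0^T(\kappa v^2+\beta\tau v)\,dt+\Lambda y^2(T)\Big],\qquad \beta=\mu-B,\quad\Lambda=\lambda-\frac\gamma2 .
\end{equation}
We write $\mathcal C^0(v)$ for the same expression with $\beta=0$.

Put $b=\beta/(4\kappa)$. In the limit $\Lambda\to\infty$ the feedback rate of Fatone and Mariani (2020, Corollary 3.1) is
\begin{equation}\label{feedback}
X(t)=Z(t)-b\tau,\qquad\text{where } Z(t)=y(t)/\tau .
\end{equation}
The associated cost function is
\begin{equation}\label{V}
V(t,y)=\kappa\Big(\frac{y^2}{\tau}+(\phi_0^2+2b\tau)y-\frac{b^2\tau^3}{3}\Big),\qquad J^*:=V(0,Y).
\end{equation}
If $v=X$ then $dX=2b\,dt+\phi_0\sqrt{X/\tau}\,dW$. This process has nonnegative initial value and nonnegative drift exactly when
\begin{equation}\label{range}
0\le\beta\le4\kappa Y/T^2 .
\end{equation}
We assume (\ref{range}) only in the statements that involve $J^*$.

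We say that $v\in\mathcal A$ \textit{consists of $N$ orders}, and write $v\in\mathcal A_N$, if there are stopping times $0=t_0\le t_1\le\dots\le t_N=T$ such that, for each $k<N$, the time $t_{k+1}$ is $\mathcal F_{t_k}$-measurable and the process $v\mathbf 1_{[t_k,t_{k+1})}$ is $\mathcal F_{t_k}\otimes\mathcal B([0,T])$-measurable. An order may contain idle periods, and $\mathcal A_N\subset\mathcal A_{N+1}$. We study
\[
J_N(\Lambda)=\inf_{v\in\mathcal A_N}\mathcal C(v),\qquad J(\Lambda)=\inf_{v\in\mathcal A}\mathcal C(v).
\]
The lower bounds hold on all of $\mathcal A_N$. The strategies that we construct use only the positions $y(t_k)$, and each of their orders sells at a constant rate during a single interval.

For $v\in\mathcal A_N$ put
\[
d_k=y(t_k)-\int_{t_k}^{t_{k+1}}v\,dt,\qquad s_k^2=\phi_0^2\int_{t_k}^{t_{k+1}}\tau v\,dt .
\]
Given $\mathcal F_{t_k}$, the noise accumulated on $[t_k,t_{k+1}]$ is a Wiener process run for a time $s_k^2$ with a deterministic clock. In particular $y(t_{k+1})$ is conditionally normal with mean $d_k$ and variance $s_k^2$.

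Throughout,
\[
L=\ln\Lambda\ge1,\qquad n=\frac{\ln L}{\ln(3/2)},\qquad\alpha_N=\frac1{2(3/2)^N-1}.
\]
Unless otherwise stated, limits are taken along an arbitrary sequence $\Lambda\to\infty$, and $N\ge1$ and $v$ may depend on $\Lambda$. The letters $C,c$ denote positive constants depending only on $Y,T,\kappa,\phi_0,\beta$ and on their subscripts. Finally, $\xi$ is a standard normal variable and $x^\pm=\max(\pm x,0)$. Bounding the normal density at $\sqrt{2L}+w$ by $\Lambda^{-1}e^{-w\sqrt{2L}}$ gives
\begin{equation}\label{gauss}
\Lambda\,\E\big[((d+s\xi)^-)^2\big]\le s^2L^{-3/2}\qquad\text{if } d\ge\sqrt{2L}\,s\ge0 .
\end{equation}

\section{The solution}
We first show that an investor who ends with a small position must leave a wide safety margin at every order.

\stmt{Proposition 3.1}
Fix $0<\theta<\theta'$ and put $R=\sqrt{2\theta L}$. Let $N=O(L)$, $v\in\mathcal A_N$ and $\eta=\eta(\Lambda)\in(0,Y)$ satisfy $\E[y^2(T)]\le\eta^2\Lambda^{-\theta'}$. Let $\zeta=T\wedge\inf\{t:y(t)\le\eta\}$. Then, with probability tending to one,
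\begin{equation}\label{good}
y(\zeta)=\eta,\qquad Rs_k\le y(t)\quad\text{for all $k<N$ and all } t\in[t_k,t_{k+1}]\cap[0,\zeta].
\end{equation}
\pf By Chebyshev's inequality $\Pb(y(T)>\eta)\to0$, which gives the first assertion. Let $R_1=R+L^{1/4}$ and $A_k=\{Rs_k>\eta,\ d_k\le R_1s_k\}\in\mathcal F_{t_k}$. On $A_k$ the conditional probability that $y(t_{k+1})\le-s_k$ is at least $\Pb(\xi\ge R_1+1)=\Lambda^{-\theta+o(1)}$. Since $(y^-)^2$ is a submartingale,
\[
\Pb(A_k)\,\eta^2R^{-2}\Lambda^{-\theta+o(1)}\le\E\big[(y(t_{k+1})^-)^2\big]\le\E[y^2(T)].
\]
Hence $\sum_k\Pb(A_k)\le N\Lambda^{\theta-\theta'+o(1)}\to0$.

On $\{d_k>R_1s_k\}$ the position can fall below $Rs_k$ during $[t_k,t_{k+1}]$ only if the noise falls below $-L^{1/4}s_k$. This has conditional probability at most $e^{-\sqrt L/2}$, and $Ne^{-\sqrt L/2}\to0$. In the remaining case $Rs_k\le\eta$, and $\eta\le y(t)$ for $t\le\zeta$.\fin

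To use (\ref{good}) we separate the drift of $y$ from its noise. For $t\le\zeta$ let
\[
x(t)=Y\exp\Big(-\int_0^t\frac vy\,ds\Big),\qquad u(t)=\phi_0^2\int_0^t\frac{(T-s)v}{y^2}\,ds .
\]
By It\^o's formula and the Dambis--Dubins--Schwarz theorem there is a standard Wiener process $\hat W$ on $[0,\infty)$, possibly on an extended probability space, such that
\begin{equation}\label{factor}
y(t)=x(t)M(u(t)),\qquad\dot x(t)=-\frac{v(t)}{M(u(t))},\qquad M(u)=e^{\hat W(u)-u/2}.
\end{equation}
On the event (\ref{good}) each order increases $u$ by at most $R^{-2}$, so that
\begin{equation}\label{budget}
u(\zeta)\le\frac N{2\theta L}.
\end{equation}
When $N=o(L)$ the factor $M$ stays close to one, and we are led to a deterministic problem.

\stmt{Proposition 3.2}
Let $0=t_0\le\dots\le t_N\le T$ and $K>0$. Let $x:[0,t_N]\to(0,Y]$ be absolutely continuous and nonincreasing, with $x(0)=Y$ and $\mathcal E=\int_0^{t_N}\dot x^2dt<\infty$. Put $x_k=x(t_k)$ and suppose that
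\begin{equation}\label{det}
K\int_{t_k}^{t_{k+1}}\tau|\dot x|\,dt\le x_{k+1}^2,\qquad 0\le k<N.
\end{equation}
Then, for $0\le j\le N$ and every $D\ge4Y+12\mathcal E/K$,
\begin{align}
\ln(D/x_N)&\le(3/2)^{N-j}\ln(D/x_j),\label{deta}\\
\sqrt{j\mathcal E/K}&\ge\frac\pi2\sqrt Y-2\sqrt{x_j}.\label{detb}
\end{align}
\pf For $t\in[t_k,t_{k+1}]$ the Cauchy--Schwarz inequality gives $(x(t)-x_{k+1})^2\le\tau\mathcal E$. Multiplying by $|\dot x|$, integrating and using (\ref{det}), we get $(x_k-x_{k+1})^3\le3\mathcal Ex_{k+1}^2/K$. Therefore
\[
x_k\le\big(Y^{1/3}+(3\mathcal E/K)^{1/3}\big)x_{k+1}^{2/3}\le D^{1/3}x_{k+1}^{2/3}.
\]
This means that $\ln(D/x_{k+1})\le\frac32\ln(D/x_k)$, and (\ref{deta}) follows.

By (\ref{det}), the monotonicity of $x$ and an integration by parts,
\[
\frac jK\ge\int_0^{t_j}\tau\,\frac{|\dot x|}{x^2}\,dt\ge\int_0^{t_j}\Big(\frac1x-\frac1Y\Big)dt .
\]
The Cauchy--Schwarz inequality now yields $\sqrt{j\mathcal E/K}\ge\int_{x_j}^Y(1/x-1/Y)^{1/2}dx$. The integral of this function over $(0,Y)$ is $\frac\pi2\sqrt Y$, and its integral over $(0,x_j)$ is at most $2\sqrt{x_j}$.\fin

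We turn to the constructions. A \textit{plan of length $p$} is a pair of sequences $1=z_0>\dots>z_p>0$ and $g_0>\dots>g_p\ge0$ satisfying the inequalities below, and $S$ is its \textit{energy}:
\begin{equation}\label{plan}
g_k(z_k-z_{k+1})\le z_{k+1}^2\quad(0\le k<p),\qquad S=\sum_{k<p}\frac{(z_k-z_{k+1})^2}{g_k-g_{k+1}} .
\end{equation}
The number $z_k$ is the fraction of the position planned to remain after $k$ orders, and $g_k$ is the rescaled time left.

\stmt{Proposition 3.3}
For all $Y,T>0$ and every plan of length $p\le L$ there is $v\in\mathcal A_p$ such that $\E\int_0^Tv\,dt\le\Gamma Y$ and
\begin{equation}\label{upper}
\mathcal C^0(v)\le\Gamma\Big[\kappa S\max\Big(2\phi_0^2LY,\ \frac{g_0Y^2}T\Big)+Y^2(\Lambda z_p^2+1)\Big],
\end{equation}
where $\Gamma=e^{p/(2L)}\big(1+2\sqrt{e^{p/(2L)}-1}\big)$.
\pf Let $H=\min(Y/(2\phi_0^2L),\,T/g_0)$, $\rho_k=y(t_k)/(Yz_k)$ and $m_k=\min_{j\le k}\rho_j$. If $m_k>0$, order $k$ schedules $Y\rho_k(z_k-z_{k+1})$ shares, at a constant rate, while $\tau$ decreases from $Hm_kg_k$ to $Hm_kg_{k+1}$. The order then ends, except that the last one stays idle until $T$. This is feasible because $Hg_0\le T$ and $m_k$ is nonincreasing. At the first index with $\rho_k\le0$ we stop trading and keep the sequence $\rho$ constant from then on.

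On $\{m_k>0\}$ we have $d_k=Y\rho_kz_{k+1}$ and, by (\ref{plan}),
\[
s_k^2\le\phi_0^2Hm_kg_k\,Y\rho_k(z_k-z_{k+1})\le\frac{d_k^2}{2L}.
\]
Thus $\rho$ is a martingale with $\rho_0=1$ and $\E[\rho_{k+1}^2\,|\,\mathcal F_{t_k}]\le(1+\frac1{2L})\rho_k^2$. It follows that $\E\rho_k^2\le e^{k/(2L)}$, which gives the bound on $\E\int v\,dt$. By Doob's inequality, $\E(1-m_k)\le2\sqrt{e^{k/(2L)}-1}$.

On $\{m_{k+1}>0\}$ we have
\[
\frac{\rho_{k+1}^2}{m_{k+1}}\le\frac{\rho_{k+1}^2}{m_k}+m_k-m_{k+1}.
\]
Indeed, either $m_{k+1}=m_k$, or $m_{k+1}=\rho_{k+1}$ and the inequality reads $(\rho_{k+1}-m_k)^2\ge0$. By induction,
\[
\E[\rho_k^2/m_k;\,m_k>0]\le e^{k/(2L)}\big(1+\E(1-m_k)\big)\le\Gamma .
\]
Order $k$ contributes $Y^2\rho_k^2(z_k-z_{k+1})^2/(Hm_k(g_k-g_{k+1}))$ to $\int v^2dt$. Hence $\E\int v^2dt\le\Gamma SY^2/H$. Finally
\[
y^2(T)\le Y^2z_p^2\rho_p^2+\sum_{k<p}\mathbf 1_{\{m_k>0\}}(y(t_{k+1})^-)^2,
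\]
and by (\ref{gauss}) the expectation of the sum is at most $\Lambda^{-1}p\,\Gamma Y^2/(2L)\le\Lambda^{-1}\Gamma Y^2$.\fin

\stmt{Proposition 3.4}
(a) For every $N\ge1$ and $w\in(0,1/4]$ there is a plan of length $N$ with $g_0=w/4$, $S\le16/w$ and $z_N\le w^{(3/2)^N-1}$.\\
(b) For every $m\ge1$ there is a plan with
\[
g_0=\frac{\pi m}2,\qquad z_p\le\Lambda^{-1/2},\qquad p\le n+\Big(\frac\pi2+o(1)\Big)m,\qquad S\le\Big(\frac\pi2+o(1)\Big)\frac1m,
\]
where $o(1)$ tends to zero as $m\to\infty$, uniformly in $\Lambda$.
\pf Start from any $z_0,g_0>0$ with $4g_0/z_0\le1/4$, and define
\begin{equation}\label{tail}
z_{j+1}=\sqrt{g_jz_j},\qquad g_{j+1}=2g_j^2/z_j,\qquad w_j=4g_j/z_j .
\end{equation}
The inequalities in (\ref{plan}) hold. Moreover $w_{j+1}=w_j^{3/2}$, $z_{j+1}\le z_j\sqrt{w_j}$, $g_{j+1}\le g_j/2$, and $z_j^2/g_j$ is halved at each step. So $z_j\le z_0w_0^{(3/2)^j-1}$, and the total energy of these steps is at most $4z_0^2/g_0$. The choice $z_0=1$ proves (a).

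For (b) let
\begin{equation}\label{f}
f(z)=\int_0^z\sqrt{\frac r{1-r}}\,dr=z^{3/2}\int_0^1\sqrt{\frac r{1-zr}}\,dr,\qquad 0\le z\le1 .
\end{equation}
Then $\frac23z^{3/2}\le f(z)\le\frac\pi2z^{3/2}$ and
\[
f(1)=\int_0^1\frac{dz}{f'(z)}=\int_0^1\frac{f(z)}{z^2}\,dz=\frac\pi2 .
\]
Put $z_0=1$ and $g_k=mf(z_k)$, and let $z_{k+1}\in(0,z_k)$ solve $g_k(z_k-z_{k+1})=z_{k+1}^2$. We use this rule up to the first index $q$ with $m\sqrt{z_q}\le1/(8\pi)$. By the Cauchy--Schwarz inequality the energy of these steps is at most $m^{-1}\int_0^1dz/f'=\pi/(2m)$.

Let us count them. For $k<q$ the ratio $r=z_{k+1}/z_k$ satisfies $r^2\le\frac\pi2(1-r)m\sqrt{z_k}$. Considering separately $r\le1/2$ and $r>1/2$, we find
\[
m\sqrt{z_k}-m\sqrt{z_{k+1}}\ge\tfrac12(1-r)m\sqrt{z_k}\ge\frac1{32\pi}.
\]
So $q$ is finite and, for fixed $\delta\in(0,1)$, at most $32\pi m\sqrt\delta$ indices $k<q$ have $z_k\le\delta$. If $z_k>\delta$ then $z_k-z_{k+1}\le1/(mf(\delta))$, whence $m\int_{z_{k+1}}^{z_k}f(z)z^{-2}dz=1+o(1)$ uniformly in $k$. There are therefore at most $(\pi/2+o(1))m$ such indices. As $\delta$ is arbitrary, $q\le(\pi/2+o(1))m$.

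Since $4g_q/z_q\le2\pi m\sqrt{z_q}\le1/4$, we can append $\lceil n\rceil+2$ steps of (\ref{tail}). They bring $z$ below $4^{-L}\le\Lambda^{-1/2}$, and their energy is at most $4z_q^2/g_q\le6\sqrt{z_q}/m\le m^{-2}$.\fin

We can now determine the minimal cost when $N=o(L)$.

\stmt{Proposition 3.5}
Let $\beta\in\mathbb R$ and $\Lambda\to\infty$.\\
(a) If $N-n\to-\infty$, then $J_N(\Lambda)=L\,\Lambda^{\alpha_N(1+o(1))}$. In particular $J_N(\Lambda)=\Lambda^{\alpha_N+o(1)}$ for fixed $N$.\\
(b) If $N-n$ is bounded, then $0<\liminf J_N(\Lambda)/L\le\limsup J_N(\Lambda)/L<\infty$.\\
(c) If $N-n\to+\infty$ and $N/L\to0$, then
\begin{equation}\label{kepler}
J_N(\Lambda)\sim\frac{\pi^2}2\,\kappa\phi_0^2Y\,\frac{\ln\Lambda}{N-\log_{3/2}\ln\Lambda}.
\end{equation}
\pf For every $\eps>0$ we have $|\mathcal C(v)-\mathcal C^0(v)|\le\eps\,\mathcal C^0(v)+C/\eps$. All the claimed rates tend to infinity, so we may assume that $\beta=0$. Write $a=(3/2)^N$ and $\alpha=\alpha_N$, and note that
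\begin{equation}\label{alpha}
(a-1)\alpha=\frac{1-\alpha}2\ge\frac14 .
\end{equation}
The product $\alpha L$ tends to infinity in case (a) and is bounded in case (b). In all three cases $N=o(L)$. Fix $\eps\in(0,1/8)$.

\textit{Upper bounds.} Take $w=\Lambda^{-\alpha}/4$ in Proposition 3.4(a). Then $S\le64\Lambda^\alpha$, and $\Lambda z_N^2\le\Lambda^\alpha$ by (\ref{alpha}). So (\ref{upper}) gives $J_N\le CL\Lambda^\alpha$, which settles the upper bounds in (a) and (b). For (c) take $m=\frac2\pi(1-\eps)(N-n)$ in Proposition 3.4(b). Then $p\le N$ eventually, $g_0=o(L)$ and $\Gamma\to1$. Now (\ref{upper}) gives $J_N\le(1+o(1))\pi\kappa\phi_0^2YL/m$, and $\eps$ is arbitrary.

\textit{Reduction of the lower bounds to Proposition 3.2.} Suppose that $v\in\mathcal A_N$ satisfies the hypothesis of Proposition 3.1, with $\theta$ and $\eta$ chosen below. By (\ref{budget}), with probability tending to one both (\ref{good}) holds and $|M(u(t))-1|\le\eps$ on $[0,\zeta]$. We work on this event. If $t_k\le\zeta$ and $t'=t_{k+1}\wedge\zeta$, then (\ref{good}) and (\ref{factor}) give
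\[
(1-\eps)\phi_0^2R^2\int_{t_k}^{t'}\tau|\dot x|\,dt\le R^2s_k^2\le y^2(t')\le(1+\eps)^2x^2(t').
\]
Thus Proposition 3.2 applies to $x$ and the times $t_k\wedge\zeta$, with
\begin{equation}\label{K}
K=2\theta\phi_0^2L\frac{1-\eps}{(1+\eps)^2},\qquad x_N\le2\eta,\qquad\int_0^Tv^2dt\ge(1-\eps)^2\mathcal E .
\end{equation}

\textit{Lower bound in (a).} We may assume that $\mathcal C(v)\le L\Lambda^\alpha$. Then Proposition 3.1 applies with $\theta=\eps$, $\theta'=3\eps/2$ and $\eta=\Lambda^{\eps-(1-\alpha)/2}$. Use (\ref{deta}) with $j=0$ and $D=4Y+12\mathcal E/K$. By (\ref{alpha}), for large $\Lambda$,
\[
(a-1)\ln\frac DY\ge\ln\frac Y{2\eta}\ge\Big(\frac{1-\alpha}2-2\eps\Big)L\ge(1-8\eps)(a-1)\alpha L .
\]
Since $\alpha L\to\infty$, we obtain $\mathcal E\ge c_\eps L\Lambda^{(1-8\eps)\alpha}$. By (\ref{K}) the same bound, with another constant, holds for $\mathcal C(v)$. This proves (a).

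\textit{Lower bounds in (b) and (c).} We may assume that $\mathcal C(v)\le L$. Then Proposition 3.1 applies with $\theta=1-\eps$, $\theta'=1-3\eps/4$ and $\eta=\Lambda^{-\eps/4}$. Suppose that $\mathcal E\le KY$, and let $j\ge1$ be the first index with $x_j\le\eps^2Y$. Inequality (\ref{deta}), at the index $j-1$ and with $D=16Y$, gives for large $\Lambda$
\[
(3/2)^{N-j+1}\ln(16/\eps^2)\ge\ln(8Y/\eta)\ge\eps L/5 .
\]
Hence $1\le j\le N-n+C_\eps$. By (\ref{detb}) we conclude that
\[
\mathcal E>KY\qquad\text{or}\qquad\mathcal E\ge\frac{KY(\pi/2-2\eps)^2}{N-n+C_\eps}>0 .
\]
Taking expectations in (\ref{K}) proves (b). In case (c) the first alternative eventually implies the second, and letting $\eps\to0$ proves (\ref{kepler}).\fin

\stmt{Corollary 3.1}
Let $\beta\in\mathbb R$. The cost $J_N(\Lambda)$ stays bounded as $\Lambda\to\infty$ if and only if $\liminf N/L>0$. Moreover, for all large $\Lambda$, from every position $y>0$ at every time $t<T$ there is a strategy with at most $L$ orders whose expected remaining cost is at most
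\begin{equation}\label{finish}
C\big(y+y^2/\tau\big).
\end{equation}
\pf Suppose that $N/L\to0$ along a subsequence. Replacing $N$ by $\max(N,\lceil2n\rceil)$ does not increase the cost, and the cost then tends to infinity by (\ref{kepler}).

If $N\ge\eps L$ with $\eps\in(0,1]$, take $m=\eps L/2$ in Proposition 3.4(b). For large $\Lambda$ we have $p\le\eps L$ and $S\le4/(\eps L)$, so the right hand side of (\ref{upper}) is bounded. The term in $\beta$ costs at most $|\beta|T\Gamma Y$. To obtain (\ref{finish}) take $\eps=1$, apply Proposition 3.3 with $(y,\tau)$ in place of $(Y,T)$, and use $y^2\le Ty^2/\tau$.\fin

Once the cost is bounded, it remains to compare it with the cost of continuous feedback.

\stmt{Proposition 3.6}
Assume (\ref{range}). Then $J(\Lambda)\to J^*$. Moreover there is $C>0$ and, for every $\varrho>1/16$, there is $c_\varrho>0$ such that, whenever $N/L\to\nu\in(1,\infty)$,
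\begin{equation}\label{gap}
c_\varrho\,e^{-\varrho\nu}\le\liminf_{\Lambda\to\infty}\big(J_N(\Lambda)-J^*\big)\le\limsup_{\Lambda\to\infty}\big(J_N(\Lambda)-J^*\big)\le Ce^{-\nu/16}.
\end{equation}
\pf \textit{Step 1: completion of squares.} This step follows the method of Fatone and Mariani (2020). By (\ref{feedback}) and (\ref{V}),
\[
V_t-vV_y+\tfrac12\phi_0^2\tau vV_{yy}+\kappa v^2+\beta\tau v=\kappa(v-X)^2 .
\]
So, for $v\in\mathcal A$ and every stopping time $\sigma$ bounded away from $T$,
\begin{equation}\label{squares}
\E\Big[\int_0^\sigma(\kappa v^2+\beta\tau v)\,dt+V(\sigma,y(\sigma))\Big]=J^*+\kappa\,\E\int_0^\sigma(v-X)^2dt .
\end{equation}
The stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality, because $(1+\sup|y|)(\int v\,dt)^{1/2}$ is integrable.

Suppose that $\mathcal C(v)=O(1)$. Take $\sigma=T-\Lambda^{-1/2}$ and $P=\E[\kappa\int_\sigma^Tv^2dt+\Lambda y^2(T)]$, which is $O(1)$ because $\beta\ge0$. From $y(\sigma)=\E[y(T)+\int_\sigma^Tv\,dt\,|\,\mathcal F_\sigma]$ and the Cauchy--Schwarz inequality we get $\E[y^2(\sigma)]\le(\Lambda^{-1/2}/\kappa+\Lambda^{-1})P$. Hence $\E V(\sigma,y(\sigma))\le P+o(1)$, and (\ref{squares}) gives
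\begin{equation}\label{regret}
\mathcal C(v)\ge J^*+\kappa\,\E\mathcal R-o(1),\qquad\mathcal R=\int_0^{T-\Lambda^{-1/2}}(v-X)^2dt .
\end{equation}
In particular $\liminf J(\Lambda)\ge J^*$.

\textit{Step 2: the lower bound.} Let $v\in\mathcal A_N$ with $\mathcal C(v)=O(1)$, and fix $\theta\in(0,1)$. Proposition 3.1 applies with $\eta=\Lambda^{-(1-\theta)/4}$. By (\ref{budget}), on the event (\ref{good}) we eventually have $u(\zeta)\le U:=1+\nu/(2\theta)$.

Fix $\eps\in(0,1)$ with $\eps^2<T$, and consider the event
\[
\mathcal T=\{\eps^4\le M\le2\ \text{on }[0,1]\}\cap\{\eps^4\le M\le\eps^3\ \text{on }[1,U]\}.
\]
Its probability does not depend on $\Lambda$. By Girsanov's theorem the law of $\ln M$ on $[0,U]$ has density $M(U)^{-1/2}e^{-U/8}$ with respect to Wiener measure, and this density is at least $e^{-U/8}$ on $\mathcal T$. A Wiener process started at $r\in(0,\ell)$ stays in $(0,\ell)$ for a time $s$ with probability at least $\sin(\pi r/\ell)e^{-\pi^2s/(2\ell^2)}$. The Markov property at time $1$ therefore gives
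\begin{equation}\label{tube}
\Pb(\mathcal T)\ge c_\eps\exp\Big(-\Big(\frac18+\frac{\pi^2}{2\ln^2\eps}\Big)U\Big).
\end{equation}

We show that on the intersection of $\mathcal T$ with (\ref{good}) the investor has to depart from the feedback $X$. Let $G=x/\tau$. From (\ref{factor}), writing $M$ for $M(u(t))$,
\begin{equation}\label{G}
\dot G=\frac{X-v}{M\tau}+\frac bM,\qquad-\frac{\dot x}x=\frac{GM\dot u}{\phi_0^2}.
\end{equation}
Put $G_1=(Y+b+1)\eps^{-2}$ and note that $G\le Y\eps^{-2}<G_1$ while $\tau\ge\eps^2$. Let $t_*$ be the first time in $[0,\zeta]$ at which $G=G_1$, with $t_*=\zeta$ if there is none. Since $\int_0^UM\,du\le2+\eps^3U$, the second identity in (\ref{G}) gives
\[
x(t_*)\ge x_*:=Y\exp\big(-G_1\phi_0^{-2}(2+\eps^3U)\big).
\]
The number $x_*$ does not depend on $\Lambda$, whereas $x(\zeta)\le\eta\eps^{-4}\to0$. So, for large $\Lambda$, we have $t_*<\zeta$, $G(t_*)=G_1$ and
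\[
\eps^2>T-t_*\ge x_*/G_1>\Lambda^{-1/2}.
\]
Integrating the first identity in (\ref{G}) over $[T-\eps^2,t_*]$ and using the Cauchy--Schwarz inequality, we get
\[
G_1\le Y\eps^{-2}+b\eps^{-2}+\eps^{-4}\sqrt{\mathcal R/(T-t_*)} .
\]
Thus $\mathcal R\ge\eps^4x_*/G_1\ge c_\eps e^{-C\eps U}$. As (\ref{good}) has probability tending to one, (\ref{regret}) and (\ref{tube}) yield
\[
\liminf\big(J_N(\Lambda)-J^*\big)\ge c_\eps\exp\Big(-\Big(\frac18+\frac{\pi^2}{2\ln^2\eps}+C\eps\Big)\Big(1+\frac\nu{2\theta}\Big)\Big).
\]
Choosing $\eps$ small and $\theta$ close to one gives the first inequality in (\ref{gap}).

\textit{Step 3: a sampled version of the feedback.} Fix $\eps,\delta\in(0,1)$ such that $(0,Y/T)$ belongs to the rectangle $\mathcal D=[0,T-\delta)\times(\delta,1/\delta)$. Put $Q=2(1+\eps)L$ and $N_1=N-\lfloor L\rfloor$. A subscript $k$ denotes the value at $t_k$. As long as $k<N_1$ and $(t_k,Z_k)\in\mathcal D$, order $k$ uses the constant rate $v_k$ for a time $h_k$, where
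\[
v_k=X_k^+,\qquad a_k=\frac{\phi_0^2v_k}{\tau_kZ_k^2},\qquad h_k=\frac1{Q(a_k+1/T)}\le\frac TQ .
\]
Let $p$ be the number of these orders and $\sigma=t_p$. For large $\Lambda$ we have $p\ge1$ and $\sigma\le T-\delta/2$. After $\sigma$ we stop if $y(\sigma)\le0$, and otherwise use the strategy of (\ref{finish}). This defines $v\in\mathcal A_N$. Below, the terms $o(1)$ may depend on $\eps,\delta,\nu$, but the constants $C$ do not.

Let
\[
\Delta=(1+b)\frac TQ+\max_{k<p}\ \sup_{t_k\le t\le t_{k+1}}|Z(t)-Z_k| .
\]
Each of the first $p$ orders has volume and noise variance at most $C_\delta/Q$. Hence $\E\Delta^4\le C_\delta N/Q^2\to0$.

We claim that $X_k\ge-\Delta$ for $k\le p$. Indeed $X_0\ge0$ by (\ref{range}), and $X$ changes by at most $\Delta$ during one order. If $X_k<0$ then $v_k=0$, the position is constant and positive during the order, and $X$ increases. The claim follows by induction, and it implies $|v-X|\le2\Delta$ on $[0,\sigma)$.

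Next, for $k<p$,
\[
s_k^2\le a_kh_ky^2(t_k)\le\frac{y^2(t_k)}Q,\qquad d_k\ge\Big(1-\frac T{Q\delta}\Big)y(t_k).
\]
So $d_k\ge\sqrt{2L}\,s_k$ for large $\Lambda$. Since $\sum_{k<p}s_k^2\le\phi_0^2T^2/\delta$, inequality (\ref{gauss}) gives $\Lambda\E[(y(\sigma)^-)^2]\to0$. Finally, $0\le b\tau_p\le Z_p+\Delta$ implies $|V(\sigma,y(\sigma))|\le C\tau_p(|Z_p|+Z_p^2)+C\Delta^2$. Combining these facts with (\ref{finish}) and (\ref{squares}), we obtain
\begin{equation}\label{rest}
\mathcal C(v)\le J^*+C\,\E\big[\tau_p(|Z_p|+Z_p^2)\big]+o(1)=J^*+C\,\E\big[\bar\tau(\bar Z+\bar Z^2)\big]+o(1).
\end{equation}
Here $(\bar t,\bar Z)$ is the point of $\overline{\mathcal D}$ nearest to $(\sigma,Z_p)$, which lies at distance at most $\Delta$ from it, and $\bar\tau=T-\bar t$.

\textit{Step 4: the cost of the remaining position.} Put $A=3bT+4\phi_0^2$, $c_0=1/(4A(2A)^{3/2})$ and
\[
F(t,z)=\tau^{3/4}\big(\sqrt z+c_0z^3\big),\qquad\Phi_kF=F_t+\frac{z-v_k}\tau F_z+\frac{\phi_0^2v_k}{2\tau}F_{zz}+\frac{a_k}8F .
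\]
At $(t,z)=(t_k,Z_k)$, $k<p$, we have $0\le v_k\le z$ and $z-v_k\le bT$. Therefore, at that point,
\begin{align*}
\tau^{1/4}\Phi_kF&=-\frac34(\sqrt z+c_0z^3)+(z-v_k)\Big(\frac1{2\sqrt z}+3c_0z^2\Big)+\frac{25}8c_0\phi_0^2v_kz\\
&\le-\frac14\sqrt z-\frac34c_0z^3+c_0Az^2\le0,
\end{align*}
as one checks separately for $z\le2A$ and $z\ge2A$.

Let $\tilde F$ be a smooth function with compact support in $\{t<T\}$ that equals $F$ near $\overline{\mathcal D}$. The functions $\Phi_k\tilde F$ are Lipschitz with constant $C_\delta$, so $\Phi_k\tilde F(t,Z(t))\le C_\delta\Delta$ on $[t_k,t_{k+1}]$. Let $\hat u$ start at $0$ and have slope $a_k$ on $[t_k,t_{k+1}]$. Then $\hat u(\sigma)=p/Q-\sigma/T$, which is nonnegative and bounded uniformly in $\Lambda$. Since $dZ=\tau^{-1}(Z-v)\,dt+\phi_0\sqrt{v/\tau}\,dW$, It\^o's formula for $e^{\hat u/8}\tilde F(t,Z)$ gives
\begin{equation}\label{lyap}
\E\big[e^{\hat u(\sigma)/8}F(\bar t,\bar Z)\big]\le\E\big[e^{\hat u(\sigma)/8}\tilde F(\sigma,Z_p)\big]+o(1)\le F(0,Y/T)+o(1).
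\end{equation}

For all $z>0$ we have $\tau(z+z^2)\le C\tau^{1/4}\min(\sqrt z,1/z)F(t,z)$. If $p<N_1$, then $\bar\tau=\delta$ or $\bar Z\in\{\delta,1/\delta\}$, so that $\bar\tau^{1/4}\min(\sqrt{\bar Z},1/\bar Z)\le C\delta^{1/4}$. If $p=N_1$, then $\hat u(\sigma)\ge N_1/Q-1$. From (\ref{rest}) and (\ref{lyap}) we deduce
\[
\limsup\big(J_N(\Lambda)-J^*\big)\le C\Big(\delta^{1/4}+\exp\Big(-\frac{\nu-1}{16(1+\eps)}\Big)\Big).
\]
Letting $\delta,\eps\to0$ gives the last inequality in (\ref{gap}). Since $J\le J_N$ and $\nu$ is arbitrary, we also get $\limsup J(\Lambda)\le J^*$.\fin

\stmt{Corollary 3.2}
Assume (\ref{range}). Then $J_N(\Lambda)-J(\Lambda)\to0$ if and only if $N/\ln\Lambda\to\infty$.
\pf The cost $J_N$ is nonincreasing in $N$, is at least $J$, and $J\to J^*$. If $N/L\to\infty$, compare $N$ with $\lceil\nu L\rceil$ for arbitrarily large $\nu$ and use the upper bound in (\ref{gap}). Otherwise $N\le\lceil\nu L\rceil$ along a subsequence, for some $\nu>1$, and the lower bound in (\ref{gap}) applies.\fin

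\section{Case studies}
\textit{A few orders.} For $N=1,2,3,4$ the exponent $\alpha_N$ equals $1/2$, $2/7$, $4/23$, $8/73$. The first value can be checked directly. If $\beta=0$, a deterministic schedule of total volume $q$ costs
\[
\int_0^T(\kappa v^2+\Lambda\phi_0^2\tau v)\,dt+\Lambda(Y-q)^2 .
\]
For $q\le Y$ and large $\Lambda$ the best such schedule is $v=\frac{\Lambda\phi_0^2}{2\kappa}(h-\tau)^+$, with $h^2=4\kappa q/(\Lambda\phi_0^2)$. Minimizing over $q$ gives $J_1(\Lambda)\sim\frac43\phi_0\sqrt{\kappa\Lambda}\,Y^{3/2}$. Without execution risk one order is enough to keep the cost bounded.

\medskip
\noindent\textit{The free fall schedule.} The plans that attain (\ref{kepler}) are idle until a final window of length about $Y(N-n)/(2\phi_0^2L)$. In that window, except for a vanishing last fraction of the position, the time left is proportional to the function $f(z)$ of (\ref{f}). Writing $z=\cos^2(\psi/2)$, $0\le\psi\le\pi$, the elapsed fraction of the window is $(\psi+\sin\psi)/\pi$. This cycloid is the law of a body falling from rest under an inverse square force. It appears because the proof of (\ref{detb}) balances $\int\dot x^2dt$ against $\int(1/x-1/Y)\,dt$, which are the two terms of the action of the radial Kepler problem. The table compares the elapsed fraction with that of the linear (VWAP) schedule.
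\begin{center}
\begin{tabular}{l|ccc}
fraction of the position sold & $1/4$ & $1/2$ & $3/4$\\ \hline
linear schedule & 0.250 & 0.500 & 0.750\\
free fall schedule & 0.609 & 0.818 & 0.942
\end{tabular}
\end{center}

\noindent\textit{Execution risk that does not fade.} The factor $T-t$ chosen by Fatone and Mariani is essential in Corollary 3.1. Suppose that the noise in (\ref{state}) is $\phi_0\sqrt v\,dW$ instead. Proposition 3.1, (\ref{factor}) and (\ref{budget}) remain valid after removing that factor from $s_k^2$ and $u$, and now
\[
\frac1{x(t)}=\frac1Y+\frac1{\phi_0^2}\int_0^{u(t)}M(r)\,dr .
\]
If $N=O(L)$ and the cost were bounded, Proposition 3.1 would apply with $\theta=1/2$ and $\eta=\Lambda^{-1/8}$. Then $u(\zeta)$ would be bounded with probability tending to one, and $y(\zeta)=x(\zeta)M(u(\zeta))$ would be bounded away from zero in probability. This contradicts $y(\zeta)=\eta\to0$. With this noise, $O(\ln\Lambda)$ orders never keep the cost bounded.

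\section{Conclusions}
We have measured the amount of feedback required by the liquidation model of Fatone and Mariani, for an investor who only sells and cannot alter an order in progress. As the terminal penalty $\Lambda$ grows, a number of orders of order $\ln\Lambda$ is necessary and sufficient for a bounded cost. With fewer orders the growth of the cost is given by Proposition 3.5 and changes form at $\log_{3/2}\ln\Lambda$ orders. Under condition (\ref{range}), no fixed multiple $\nu\ln\Lambda$ recovers the continuous time value, and the limiting loss decays in $\nu$ at the exact exponential rate $1/16$.

These statements are asymptotic and give no error bounds for moderate penalties. We have not identified the limit of $J_N(\Lambda)$ for a fixed ratio $N/\ln\Lambda$, nor the loss with respect to continuous feedback when (\ref{range}) fails.

\begin{thebibliography}{9}
\bibitem{AC} Almgren, R., Chriss, N., Optimal execution of portfolio transactions, \textit{J. Risk}, 2000, 3, 5--39.

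\bibitem{A} Almgren, R., Optimal execution with nonlinear impact functions and trading-enhanced risk, \textit{Appl. Math. Finance}, 2003, 10(1), 1--18.

\bibitem{Ba} Bartroff, J., Optimal multistage sampling in a boundary-crossing problem, \textit{Sequential Anal.}, 2006, 25, 59--84; arXiv:1105.2322.

\bibitem{BCLW} Bulthuis, B., Concha, J., Leung, T., Ward, B., Optimal execution of limit and market orders with trade director, speed limiter, and fill uncertainty, \textit{Int. J. Financ. Eng.}, 2017, 4; arXiv:1604.04963.

\bibitem{CHH} Calvin, J.M., Hefter, M., Herzwurm, A., Adaptive approximation of the minimum of Brownian motion, \textit{J. Complexity}, 2017, 39, 17--37; arXiv:1601.01276.

\bibitem{CDW} Cheng, X., Di Giacinto, M., Wang, T.-H., Optimal execution with uncertain order fills in Almgren--Chriss framework, \textit{Quant. Finance}, 2017, 17(1), 55--69.

\bibitem{FM} Fatone, L., Mariani, F., Optimal solution of the liquidation problem under execution risk, 2020, arXiv:2011.02979.

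\bibitem{MF} Mariani, F., Fatone, L., Optimal solution of the liquidation problem under execution and price impact risks, \textit{Quant. Finance}, 2022, 22.

\bibitem{PRCS} Perchet, V., Rigollet, P., Chassang, S., Snowberg, E., Batched bandit problems, \textit{Ann. Statist.}, 2016, 44(2), 660--681.
\end{thebibliography}
\end{document}
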